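# Sharp limits to the inadequacy of variational Bayesian interval estimates for quantiles of normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational Bayesian intervals for the parameters of a normal mixture can have coverage arbitrarily close to zero. In this paper we ask whether the same is true of intervals for the distribution of the data. We take a correctly specified finite mixture with all parameters unknown, conjugate priors and a consistent variational solution. It is shown that the 95% interval for the median of any linear projection has limiting coverage above 88.2%, whatever the dimension, the number of components and their overlap. We find the exact worst case for every quantile and for the probability of every nontrivial event. On the real line, the worst case is positive at every probability level only for intervals and their complements. For half-spaces, a corresponding bound on the variational variance holds for every finite data set, with no assumption that the model is correct.

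## 1 INTRODUCTION

Normal mixtures are fitted for two different purposes. Sometimes the components represent subpopulations, and their weights and means are of direct interest. Often the mixture is just a flexible family of distributions, from which one reports a median, a percentile or the probability of exceeding a threshold. In both cases the posterior is commonly replaced by a variational approximation that makes the parameters independent of the component labels.

Wang and Titterington (2005) identified the price of this independence. The limiting variational covariance matrix $\Psi$ is dominated by the inverse $I^{-1}$ of the Fisher information, and their examples show the discrepancy growing with the overlap. General asymptotic theory for variational methods was later given by Wang and Blei (2019), Westling and McCormick (2019) and Han and Yang (2019), and corrections have been proposed (Giordano et al. (2015); Syring and Martin (2019)). For Gaussian targets, Margossian and Saul (2023) bounded the shrinkage in terms of a condition number, and Odgers et al. (2026) showed that predictive variances can even be overestimated. Closest to our subject, Pham et al. (2026) obtained limiting coverages in overfitted mixtures. They also proved that the interval for the overall mean is calibrated when a two-component location mixture is fitted to normal data.

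A natural question remains: how bad can the interval for a quantile or a probability be, over all mixtures? A bound on $I^{-1}$ by a multiple of $\Psi$ cannot answer it, because the smallest eigenvalue of $\Psi I$ can be arbitrarily small. To our knowledge the question has not been considered.

We answer it for correctly specified mixtures with unknown weights, means and precisions, in the large-sample limit along consistent variational solutions. For the $u$-quantile of a linear projection, the infimum over all mixtures of the ratio of variational variance to sampling variance is

$$\kappa(u)=\frac{\phi(z)^2(1+z^2/2)}{u(1-u)},\qquad z=\Phi^{-1}(u), \tag{1}$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. In particular $\kappa(1/2)=2/\pi$. The function (1) is familiar as the efficiency of a sample quantile in a single normal population. What is new is that it bounds the variational error in every normal mixture. We also solve the problem for arbitrary events, classify the subsets of the line for which a positive bound exists at every level, and prove a finite-sample form of the variance bound behind (1).

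## 2 THE MODEL AND THE VARIATIONAL INTERVALS

The observations $y_1,\dots,y_n\in\mathbb R^d$ are modelled by the density

$$p(y|\Theta)=\sum_{s=1}^m\pi_sp_s(y),$$

where $p_s$ is normal with mean and precision $\theta_s=(\mu_s,\Gamma_s)$. We write $P_\Theta$ for this distribution and $(S,Y)$ for a generic label and observation. A mixture is *regular* if the $\pi_s$ are positive and the $\theta_s$ are distinct. Every finite normal mixture has a regular representation.

The priors are conjugate, with fixed hyperparameters:

- the weights are symmetric Dirichlet with parameter $\lambda^0>0$;
- each $\Gamma_s$ is Wishart with $\nu^0>d-1$ degrees of freedom and mean $\nu^0(B^0)^{-1}$;
- given $\Gamma_s$, the mean $\mu_s$ is normal with mean $\rho^0$ and precision $\beta^0\Gamma_s$, where $\beta^0>0$.

The variational algorithm alternates between two steps (Attias (2000)).

(i) Given responsibilities $r_{is}\ge0$ with $\sum_sr_{is}=1$, put $n_s=\sum_ir_{is}$. The distribution $q(\Theta)$ has the same form as the prior, with the weight vector and $\theta_1,\dots,\theta_m$ independent, and with

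$$\lambda_s=\lambda^0+n_s,\quad \beta_s=\beta^0+n_s,\quad \nu_s=\nu^0+n_s,\quad \rho_s=\beta_s^{-1}\Big(\beta^0\rho^0+\sum_ir_{is}y_i\Big),$$

$$B_s=B^0+\beta^0\rho^0\rho^{0\prime}+\sum_ir_{is}y_iy_i'-\beta_s\rho_s\rho_s'.$$

(ii) Given $q$, put $r_{is}\propto\exp\mathbb E_q\log\{\pi_sp_s(y_i)\}$.

For a real function $\psi(\Theta)$, the *variational interval* of level $1-\alpha$ runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\psi$ under $q$.

In Sections 3–5 the data are an independent sample from a regular mixture $\Theta^*$, and the fitted model has the true number of components. A sequence of fixed points of (i) and (ii) is *consistent* if the proportions $n_s/n$ and the $r_{is}$-weighted means and covariance matrices converge in probability to their true values, up to relabelling.

## 3 THE LIMITING COVERAGE AND THE TWO VARIANCES

Let $I$ be the Fisher information of $Y$ at $\Theta^*$, and let $\Psi$ be the inverse of the Fisher information of $(S,Y)$. In the coordinates $(\pi_s,\mu_s,\Gamma_s)$, the latter is the block diagonal matrix of Wang and Titterington (2005). For a continuously differentiable $\psi$ with gradient $\dot\psi$ at $\Theta^*$, define

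$$v=\dot\psi'\Psi\dot\psi,\qquad w=\dot\psi'I^{-1}\dot\psi.$$

Neither number depends on the parametrisation. The first lemma is essentially known (Wang and Titterington (2005, 2006); Han and Yang (2019)). We include a proof to show that no separation condition is needed.

**Lemma 1.** *At a regular mixture, $I$ is nonsingular and, on events of probability tending to one, there is a consistent sequence of fixed points. If $\dot\psi\ne0$, then along any such sequence the coverage of the variational interval tends to*

$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{v/w}\big)-1. \tag{2}$$

*Proof.* A nontrivial linear combination of the scores of $Y$ has the form $\sum_sh_sp_s/p$, with polynomials $h_s$ not all zero. For a generic vector $e$, the nonzero $h_s$ remain nonzero on the line $\{xe\}$, and the pairs $(e'\Gamma_se,e'\Gamma_s\mu_s)$ are distinct. One term then dominates as $x\to\infty$. Thus the combination is not identically zero, and $I$ is nonsingular.

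The law of $(S,Y)$ is an exponential family. Its minimal sufficient statistic $T$ consists of the nonredundant entries of $1_{\{S=s\}}(1,Y,YY')$, $s=1,\dots,m$. Use the parameter $\eta=\mathbb ET$, so that $\Psi(\eta)=\mathrm{Cov}_\eta T$ and

$$\mathbb E_\eta(T|Y=y)=\eta+\Psi(\eta)\nabla\log p(y|\eta).$$

Step (i) depends only on $\hat\eta=n^{-1}\sum_{i,s}r_{is}T(s,y_i)$. Step (ii) then returns the exact conditional label probabilities of the mixture with means $\rho_s$, precisions $\bar\Gamma_s=\nu_sB_s^{-1}$ and weights proportional to

$$\exp\{\mathbb E_q\log\pi_s+\tfrac12(\mathbb E_q\log|\Gamma_s|-\log|\bar\Gamma_s|)-d/(2\beta_s)\}.$$

Denote the parameter of this mixture by $J_n(\hat\eta)$. The map $J_n$ is continuous. Since the digamma function is $\log x+O(1/x)$, we have $J_n(\eta)=\eta+O(1/n)$ uniformly near $\eta^*$. If $\ell_n$ is the log-likelihood, the fixed points near $\eta^*$ are the zeros of

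$$F_n(\eta)=J_n(\eta)-\eta+n^{-1}\Psi(J_n(\eta))\nabla\ell_n(J_n(\eta)).$$

The first three derivatives of $\log p(y|\eta)$ are bounded near $\eta^*$ by a polynomial in $|y|$. Hence $F_n$ converges almost surely, uniformly near $\eta^*$, to a map that vanishes at $\eta^*$ and has derivative $-\Psi I$ there. Any fixed, sufficiently small closed ball about $\eta^*$ is therefore mapped into itself by $\eta\mapsto\eta+(\Psi I)^{-1}F_n(\eta)$, with probability tending to one. Brouwer's theorem, applied with slowly shrinking radii, gives a consistent sequence.

For any consistent sequence, $F_n(\hat\eta)=0$ implies $\nabla\ell_n(J_n(\hat\eta))=O_p(1)$. Taylor expansion gives $\sqrt n(\hat\eta-\eta^*)\Rightarrow N(0,I^{-1})$. The central limit theorems for the Dirichlet and Wishart distributions, with the delta method, show that the law of $\sqrt n(\eta-\hat\eta)$ under $q$ tends to $N(0,\Psi)$ in probability. The interval thus has endpoints

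$$\psi(\hat\eta)\pm\Phi^{-1}(1-\alpha/2)\sqrt{v/n}+o_p(n^{-1/2}),$$

while $\sqrt n\{\psi(\hat\eta)-\psi(\eta^*)\}\Rightarrow N(0,w)$. This yields (2). $\square$

We now drop the asterisks. Call a Borel set $A\subset\mathbb R^d$ *nontrivial* if both it and its complement have positive Lebesgue measure. For $\theta=(\mu,\Gamma)$, let $Z$ be standard normal, put $\chi=1_A(\mu+\Gamma^{-1/2}Z)$, and define

$$U(\theta)=\mathbb E\chi,\qquad b(\theta)=\mathbb E(\chi Z),\qquad M(\theta)=\mathbb E\{\chi(ZZ'-\mathrm{Id})\},$$

$$D(\theta)=|b|^2+\tfrac12\mathrm{tr}(M^2).$$

By orthogonality of the Hermite polynomials, $D$ is the squared norm of the projection of $\chi-U$ on the polynomials of degree at most two. In particular $D\le1/4$. For nontrivial $A$ we have $0<U<1$, and Lebesgue's density theorem shows that $U$ comes arbitrarily close to both 0 and 1.

**Lemma 2.** *Let $\psi=P_\Theta(A)$ have true value $u$, and put $f=1_A-u$. Then*

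$$v=\sum_s\pi_s\{(U(\theta_s)-u)^2+D(\theta_s)\}, \tag{3}$$

$$w=\sup_h\frac{(\int fh\,dy)^2}{\int h^2/p\,dy}\le u(1-u). \tag{4}$$

*The supremum is over nonzero $h=\sum_sh_sp_s$, where the $h_s$ are polynomials of degree at most two.*

*Proof.* The gradient $\dot\psi$ is the covariance of $f(Y)$ with the score of $(S,Y)$, and also with the score of $Y$. Hence $v$ and $w$ are the squared norms of the projections of $f(Y)$ on the two score spaces. Since $f(Y)$ and the scores are centred, constants may be adjoined to both spaces.

The first space then consists of all functions $h_S(Y)$. Projecting separately on each event $\{S=s\}$ gives (3). The second consists of all functions $h/p$. This gives (4), since $\mathbb Ef(Y)^2=u(1-u)$. $\square$

## 4 THE WORST CASE OVER ALL MIXTURES

For nontrivial $A$ and $0<u<1$, let $\kappa_A(u)$ be the infimum of $v/w$ over all regular mixtures, with any number of components, such that $P_\Theta(A)=u$ and $\dot\psi\neq0$. Substituting $\kappa_A(u)$ for $v/w$ in (2) gives the worst limiting coverage. Put also

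$$\delta_A(u)=\inf_\theta\{(U(\theta)-u)^2+D(\theta)\}.$$

The following theorem eliminates the Fisher information from the problem. Its proof uses the known principle that a sufficiently rich mixture model has the nonparametric information bound (Tierney and Lambert (1984)). The additional point is that components of negligible weight supply this richness while leaving $v$ almost unchanged.

**Theorem 1.** *For every nontrivial Borel set $A$ and $0<u<1$,*

$$u(1-u)\,\kappa_A(u)=\inf\sum_s\pi_s\{(U(\theta_s)-u)^2+D(\theta_s)\}, \tag{5}$$

*where the infimum is over finite mixtures with $\sum_s\pi_sU(\theta_s)=u$. On the right-hand side, two components suffice. Moreover, $\kappa_A(u)=0$ if and only if $\delta_A(u)=0$.*

*Proof.* Lemma 2 shows that the left-hand side is at least the right-hand side.

For the reverse inequality, fix a mixture density $p^0$ giving $A$ probability $u$, and let $v^0$ be its value of (3). Let $p_1$ be one of its components, with weight $\pi_1>0$, and let $\mathcal G$ be the linear span of the translates of $p_1$. Since $p^0\ge\pi_1p_1$, the ratios $h/p^0$ with $h\in\mathcal G$ belong to $L^2(p^0)$.

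These ratios are dense. Indeed, a function $g$ orthogonal to all of them satisfies $\int g(y)p_1(y)e^{x'y}dy=0$ for all $x\in\mathbb R^d$, and so vanishes by uniqueness of Laplace transforms. Given $0<\tau<u(1-u)$, we can therefore choose $h\in\mathcal G$ with

$$\frac{(\int fh\,dy)^2}{\int h^2/p^0\,dy}>u(1-u)-\tau.$$

Take a finite normal mixture $p^1$ that gives positive weight to each translate occurring in $h$ and gives $A$ probability $u$. This is possible because $U$ takes values on both sides of $u$. Let $p^\varepsilon=(1-\varepsilon)p^0+\varepsilon p^1$, with any repeated components merged. This mixture is regular and gives $A$ probability $u$. By (3), (4) and the inequality $p^\varepsilon\ge(1-\varepsilon)p^0$, its variances satisfy

$$v^\varepsilon\le v^0+\varepsilon,\qquad w^\varepsilon\ge(1-\varepsilon)\{u(1-u)-\tau\}>0.$$

Letting $\varepsilon\to0$ and then $\tau\to0$ proves (5).

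For fixed $\theta_1,\dots,\theta_m$, minimising over the weights is a linear programme with two equality constraints. It has a solution with at most two positive weights.

Finally, the right-hand side of (5) is at least $\delta_A(u)$. If $\delta_A(u)=0$, choose $\theta^{(j)}$ with $U(\theta^{(j)})\to u$ and $D(\theta^{(j)})\to0$, and fix $\theta^\pm$ with $U(\theta^-)<u<U(\theta^+)$. Mixing $\theta^{(j)}$ with one of $\theta^\pm$, whose weight tends to zero, meets the constraint exactly. The sum in (5) then tends to zero. $\square$

For half-spaces, the infimum can be found because a certain second derivative is a perfect square. Write

$$k(u)=\phi(z)^2(1+z^2/2),\qquad z=\Phi^{-1}(u).$$

**Lemma 3.** *Every random variable $V$ with values in $(0,1)$ satisfies*

$$\mathrm{Var}\,V+\mathbb Ek(V)\ge k(\mathbb EV).$$

*Proof.* As $dz/du=1/\phi(z)$, we have $k'(u)=-(z+z^3)\phi(z)$ and $k''(u)=z^4-2z^2-1$. Therefore

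$$\frac{d^2}{du^2}\{u^2+k(u)\}=(z^2-1)^2\ge0,$$

and Jensen's inequality applies. $\square$

We can now prove our main result.

**Theorem 2.** *Fix $d\ge1$, $a\in\mathbb R^d\setminus\{0\}$ and $0<u<1$. Let $\psi$ be either the $u$-quantile of $a'Y$, or a probability $P_\Theta(a'Y\le t)$ whose true value is $u$. At every regular mixture,*

$$v/w\ge\kappa(u),$$

*and $\kappa(u)$ is the infimum over all such mixtures. Thus, for correctly specified models and consistent fixed points, the infimum of the limiting coverage is*

$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{\kappa(u)}\big)-1.$$

*Proof.* Let $A=\{y:a'y\le t\}$. For any $\theta$, the variable $\chi$ is the indicator of $\{e'Z\le x\}$, where $e$ is a unit vector and $\Phi(x)=U(\theta)$. Then $b=-\phi(x)e$ and $M=-x\phi(x)ee'$, so that $D(\theta)=k(U(\theta))$.

Apply Lemma 3 to $V=U(\theta_S)$. By (3) we obtain $v\ge k(u)>0$, with equality for a single component. In particular $\dot\psi\neq0$, and Theorem 1 gives $\kappa_A(u)=\kappa(u)$.

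For the quantile, let $t$ be its true value. By the implicit function theorem, its gradient is minus the gradient of $P_\Theta(a'Y\le t)$ divided by the density of $a'Y$ at $t$. This factor cancels in $v/w$. Since $\kappa_A(u)$ does not depend on $t$, the infimum is the same. Lemma 1 gives the statement about coverage. $\square$

For these functionals, the inequality $v\le w$ of Wang and Titterington (2005) therefore has a converse with a universal constant:

$$v\le w\le v/\kappa(u).$$

Stretching the variational interval about its midpoint by $\kappa(u)^{-1/2}$ gives at least the nominal limiting coverage at every regular mixture, and no smaller constant does so. For the median the factor is $\sqrt{\pi/2}\approx1.253$.

**Remark 1.** It matters that the means are estimated. If the precisions are known, the term in $M$ disappears from (3). The second derivative of $u^2+\phi(z)^2$ is $2z^2$, so the same argument gives $v/w\ge\phi(z)^2/\{u(1-u)\}$, which is still $2/\pi$ at the median. If instead there are two completely known components, $P_\Theta(A)$ is affine in $\pi_1$. It then has the same variance ratio as $\pi_1$, which tends to zero as the components merge.

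## 5 EVENTS FOR WHICH THE COVERAGE CAN COLLAPSE

By Theorem 1, the coverage can approach zero exactly when $u$ is an asymptotic critical value of $U$, meaning that $U\to u$ and $D\to0$ along some sequence. On the line, the existence of such a value can be decided by a topological argument.

Part (a) below adapts the argument of Gotsman and Linial (1994) for threshold functions. Part (b) uses the mountain pass method of Ambrosetti and Rabinowitz (1973).

**Theorem 3.** *Let $A$ be a nontrivial Borel set.*

*(a) If $A=\{h\ge0\}$ for a polynomial $h$ of degree at most two, then $\kappa_A(u)\ge\min(u,1-u)/82$ in every dimension.*

*(b) If $d=1$, then $\kappa_A(u)>0$ for all $u\in(0,1)$ if and only if $A$ or its complement agrees almost everywhere with an interval, possibly unbounded.*

*Proof.* (a) Fix $\theta$, take norms under the corresponding normal law, and put $x=\min(U,1-U)$. Gaussian hypercontractivity gives $\|h\|_4\le3\|h\|_2$ for polynomials of degree at most two (O'Donnell (2014)). Hölder's inequality then gives $\|h\|_2\le9\|h\|_1$. Hence

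$$\sqrt D\,\|h\|_2\ge\mathbb E\{(1_A-U)h\}=(1-U)\mathbb Eh_++U\,\mathbb Eh_-\ge x\|h\|_2/9.$$

With $u_0=\min(u,1-u)$, it follows that

$$(U-u)^2+D\ge(x-u_0)^2+x^2/81\ge u_0^2/82.$$

Now use (5) and $u(1-u)\le u_0$.

(b) Sufficiency follows from (a). Suppose that neither $A$ nor $A^c$ is almost everywhere an interval. Then some density point of $A^c$ lies between two density points of $A$, and the same holds with the sets exchanged. Among these points we can find $x_1<x_2<x_3<x_4$ of alternating types. Since $\kappa_{A^c}(u)=\kappa_A(1-u)$, we may assume that $x_1$ and $x_3$ are density points of $A$.

Parametrise $\theta$ by the mean and standard deviation $(\mu,\sigma)$, in the upper half-plane. As $\sigma\to0$, $U(x_j,\sigma)$ tends to 1 for $j=1,3$ and to 0 for $j=2,4$. Consider the arch

$$L=(\{x_2,x_4\}\times(0,1])\cup([x_2,x_4]\times\{1\}).$$

On $L$ the function $U$ is continuous, is less than one, and tends to zero at both ends. Thus $\bar c=\sup_LU<1$.

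Choose $\sigma_0<1$ so that $U>\bar c$ at both $(x_1,\sigma_0)$ and $(x_3,\sigma_0)$. Define

$$c=\sup_\gamma\min_\gamma U,$$

where $\gamma$ ranges over continuous paths in the half-plane joining these two points. Each path is compact and meets $L$, so $0<c\le\bar c<1$.

We claim that $\delta_A(c)=0$. Otherwise write $\delta_A(c)=2\varepsilon^2$ with $\varepsilon>0$, so that $D\ge\varepsilon^2$ wherever $|U-c|\le\varepsilon$. Consider the flow

$$\dot\mu=\sigma b,\qquad\dot\sigma=\sigma M/2.$$

It exists for all time because $b$ and $M$ are smooth and bounded. Since $\sigma\,\partial U/\partial\mu=b$ and $\sigma\,\partial U/\partial\sigma=M$, we have $\dot U=D\ge0$.

Take a path on which $U>c-\varepsilon$ and move it by the flow for time $2/\varepsilon$. On its image, $U\ge c+\varepsilon$. Join the image to the original endpoints by their trajectories, along which $U>\bar c\ge c$. The resulting path has $\min U>c$, a contradiction. Therefore $\delta_A(c)=0$, and Theorem 1 gives $\kappa_A(c)=0$. $\square$

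**Remark 2.** No dimension-free bound holds for the multivariate distribution function. Let $A=\{y:y_j\le0\text{ for all }j\}$. Take $\Gamma=\mathrm{Id}$ and $\mu=-(x,\dots,x)'$, where $\Phi(x)^d=u$, and put $r=\phi(x)/\Phi(x)$. Then

$$D=u^2\{dr^2(1+x^2/2)+d(d-1)r^4/2\}.$$

For fixed $u$ we have $x=O(\sqrt{\log d})$ and $r=O(x/d)$, so (5) gives $\kappa_A(u)=O((\log d)^2/d)$. This parallels the calculation for the cube in De et al. (2022).

## 6 A BOUND FOR ARBITRARY FINITE SAMPLES

The inequality $v\ge k(u)$ has a counterpart that needs no assumption about the data or the convergence of the algorithm. We first treat one component.

**Lemma 4.** *Let $G\sim\chi^2_\nu$ and $W\sim N(0,1)$ be independent, and let $H=\Phi(c\sqrt G+W/\sqrt\beta)$, where $\nu,\beta>0$ and $c\in\mathbb R$. Then*

$$\{\max(\beta,\nu)+1\}\,\mathrm{Var}\,H\ge k(\mathbb EH)-\frac1{20(\nu+1)}.$$

*Proof.* Put $X=c\sqrt{G\beta/(\beta+1)}$, $V=\mathbb E(H|G)=\Phi(X)$ and $R=X\phi(X)$. Integration by parts gives

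$$\mathrm{Cov}(H,W|G)=\phi(X)/\sqrt{\beta+1},\qquad \mathrm{Cov}(V,G)=\mathbb ER.$$

By Schwarz's inequality, $\phi(X)^2\le(\beta+1)\mathrm{Var}(H|G)$ and $(\mathbb ER)^2\le2\nu\,\mathrm{Var}\,V$. Lemma 3 now yields

$$\begin{aligned}k(\mathbb EH)&\le\mathrm{Var}\,V+\mathbb E\phi(X)^2+\tfrac12(\mathbb ER)^2+\tfrac12\mathrm{Var}\,R\\&\le(\nu+1)\mathrm{Var}\,V+(\beta+1)\mathbb E\,\mathrm{Var}(H|G)+\tfrac12\mathrm{Var}\,R.\end{aligned}$$

By the law of total variance, it remains to show that $\mathrm{Var}\,R\le1/\{10(\nu+1)\}$.

The variable $R$ has constant sign and $|R|\le\phi(1)$. Hence $\mathrm{Var}\,R\le1/(8\pi e)<1/60$, which settles the case $\nu\le5$.

The critical points of $x(1-x^2)\phi(x)$ satisfy $x^2=2\pm\sqrt3$, and at these points its absolute value is below $0.326$. Thus $R$ is a Lipschitz function of $\log G$ with constant $1/6$. Also

$$\mathrm{Var}\log G=\sum_{j\ge0}(\nu/2+j)^{-2}\le2/\nu+4/\nu^2.$$

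For $\nu\ge5$ we conclude that $(\nu+1)\mathrm{Var}\,R\le(\nu+1)(2/\nu+4/\nu^2)/36\le7/75<1/10$. $\square$

**Theorem 4.** *Let $q$ be obtained by step (i) from any data, any $m$ and any responsibilities. Put $\psi=P_\Theta(a'Y\le t)$ with $a\ne0$, $\bar u=\mathbb E_q\psi$ and $N=n+m\lambda^0$. Then*

$$(N+1)\,\mathrm{Var}_q\,\psi\ge k(\bar u)-\frac{Cm}{N},$$

*where*

$$C=\frac{c_0}{2\pi}+\frac{\max(1,\lambda^0)}{20},\qquad c_0=\max(0,\ \beta^0-\lambda^0,\ \nu^0-d+1-\lambda^0).$$

*Proof.* Write $\psi=\sum_s\pi_sH_s$ with $H_s=U(\theta_s)$. Let $\bar u_s=\mathbb E_qH_s$ and $\bar\pi_s=\lambda_s/N$. Independence and the Dirichlet moments give

$$(N+1)\mathrm{Var}_q\,\psi=\sum_s\bar\pi_s\{(\bar u_s-\bar u)^2+(\lambda_s+1)\mathrm{Var}_qH_s\}. \tag{6}$$

By a standard property of the Wishart distribution, $a'B_sa/(a'\Gamma_s^{-1}a)$ is $\chi^2$ with $\nu_s-d+1$ degrees of freedom under $q$. Hence $H_s$ has the form in Lemma 4, with $\beta=\beta_s$, $\nu=\nu_s-d+1>n_s$ and $c=(t-a'\rho_s)/\sqrt{a'B_sa}$. It follows that

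$$(\lambda_s+1+c_0)\mathrm{Var}_qH_s\ge k(\bar u_s)-\frac1{20(n_s+1)}.$$

Multiply by $(\lambda_s+1)/(\lambda_s+1+c_0)$ and use $k\le1/(2\pi)$ to get

$$(\lambda_s+1)\mathrm{Var}_qH_s\ge k(\bar u_s)-\frac{c_0}{2\pi\lambda_s}-\frac1{20(n_s+1)}\ge k(\bar u_s)-\frac C{\lambda_s}.$$

Substitute this in (6), note that $\sum_s\bar\pi_s/\lambda_s=m/N$, and apply Lemma 3 to the $\bar u_s$ with weights $\bar\pi_s$. $\square$

For $\lambda^0=\beta^0=1$ and $\nu^0=d$, the constant is $C=1/20$ in every dimension. The theorem applies to poor local optima, to overfitted or misspecified models, and to a number of components growing with $n$. It controls the spread of $q$ but not its centre, so in those cases it is not a statement about coverage.

## 7 NUMERICAL EXAMPLES

The figures in this section are evaluations of exact formulae. Table 1 illustrates Theorem 2.

Table 1: The worst case over all regular mixtures, for nominal 95% intervals for the $u$-quantile.

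| $u$ or $1-u$ | 0.50 | 0.25 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $\kappa(u)$ | 0.637 | 0.661 | 0.623 | 0.527 | 0.266 |
| Limiting coverage | 0.882 | 0.889 | 0.878 | 0.845 | 0.688 |
| Stretching factor | 1.253 | 1.230 | 1.267 | 1.378 | 1.939 |

Consider first components that are almost indistinguishable. Let $p(y)=\sum_s\pi_s\phi(y-\varepsilon s)$ with fixed positive weights and $m\ge2$. All parameters are treated as unknown, and $\varepsilon\to0$. For $\psi=\pi_1$ we have $v=\pi_1(1-\pi_1)$ and

$$w\ge\Big\{\int(p_1-p_m)^2/p\,dy\Big\}^{-1}\to\infty,$$

so the limiting coverage tends to zero.

For a quantile we use (4). The admissible functions $h$ are spanned by the divided differences of $\mu\mapsto\phi(y-\mu)$ at the nodes $\varepsilon s$, each repeated three times. These converge to $\mathrm{He}_j(y)\phi(y)/j!$ for $0\le j\le3m-1$, where $\mathrm{He}_j$ is the Hermite polynomial. The integrands in the inner products are dominated by a multiple of $e^{K|y|}\phi(y)$ for some $K$. Since $\int_{-\infty}^z\mathrm{He}_j\phi\,dy=-\mathrm{He}_{j-1}(z)\phi(z)$ for $j\geq1$, we obtain

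$$\frac vw\longrightarrow\frac{1+z^2/2}{\sum_{j=1}^{3m-1}\mathrm{He}_{j-1}(z)^2/j!}.$$

For the median with $m=2$ the limit is $120/149$, giving coverage 0.921. For $m=3$ and $m=10$ the coverages are 0.916 and 0.899. By Parseval's identity the limit tends to $\kappa(u)$ as $m\to\infty$. The constant in Theorem 2 is therefore sharp even among mixtures with equal true weights and variances.

Next take $A=[-2,-1]\cup[1,2]$. At $\mu=0$ we have $b=0$ and $M=2\sigma^{-1}\{\phi(1/\sigma)-2\phi(2/\sigma)\}$, which vanishes when $\sigma^2=3/\log4$. The corresponding value of $U$ is about 0.323. By Theorem 1, there are mixtures giving $A$ this probability for which the limiting coverage is arbitrarily small. Yet the probability is a signed sum of four values of the distribution function, each of which obeys Theorem 2.

Finally, take $n=50$, $m=2$, $\lambda^0=\beta^0=1$ and $\nu^0=d$, and choose $t$ so that $\bar u=1/2$. Whatever the data, Theorem 4 shows that the variational standard deviation of $P_\Theta(a'Y\le t)$ is at least 0.77 times the binomial value $1/(2\sqrt n)$.

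## 8 CONCLUSION

Overlap can destroy variational intervals for the parameters of a normal mixture, but it has only a bounded effect on intervals for a fixed quantile. For correctly specified models and consistent solutions, the variational variance retains at least the fraction (1) of the sampling variance, and this fraction is sharp. Whether such a guarantee exists for an event is determined by the asymptotic critical values of its probability under a single normal distribution. On the line it exists at every level only for intervals and their complements.

The coverage results are limits at a fixed true mixture. The bound does not depend on that mixture, but we have not shown that the convergence is uniform. In overfitted or misspecified models the spread is still controlled by Theorem 4, and the behaviour of the centre remains to be studied.

## References

Ambrosetti, A. and Rabinowitz, P. H. (1973). Dual variational methods in critical point theory and applications. *J. Funct. Anal.*, 14:349–381.

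Attias, H. (2000). A variational Bayesian framework for graphical models. In *Advances in Neural Information Processing Systems 12*, pages 209–215.

De, A., Nadimpalli, S., and Servedio, R. A. (2022). Convex influences. In *Innovations in Theoretical Computer Science*. arXiv:2109.03107.

Giordano, R., Broderick, T., and Jordan, M. I. (2015). Linear response methods for accurate covariance estimates from mean field variational Bayes. In *Advances in Neural Information Processing Systems 28*.

Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica*, 14:35–50.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Margossian, C. C. and Saul, L. K. (2023). The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. In *Proc. 39th Conference on Uncertainty in Artificial Intelligence*.

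Odgers, J., Riegler, B., Swaroop, S., and Fortuin, V. (2026). Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pham, T. M., Le, D., and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika*, 106:479–486.

Tierney, L. and Lambert, D. (1984). Asymptotic efficiency of estimators of functionals of mixed distributions. *Ann. Statist.*, 12:1380–1387.

Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. In *Proc. 10th International Workshop on Artificial Intelligence and Statistics*, pages 373–380.

Wang, B. and Titterington, D. M. (2006). Convergence properties of a general algorithm for calculating variational Bayesian estimates for a normal mixture model. *Bayesian Analysis*, 1:625–650.

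Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.*, 114:1147–1161.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. *J. Comput. Graph. Statist.*, 28:778–789.
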